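# Distribution-Free Lipschitz Solution Paths for Convex Stochastic Programs with Random Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract** For a closed proper convex function $\Phi$, we prove that the solution set of $\min_x c^Tx+\mathbb E\,\Phi(x+\xi)$ is Lipschitz in the $\infty$-Wasserstein distance, with one constant for all solvable instances, if and only if the domain of $\Phi$ has polyhedral closure and the Hessian of $\Phi$ stays in a polyhedral cone of positive semidefinite matrices. We also treat multistage programs whose integrand has this property jointly in decisions and data, such as linear and convex quadratic programs with random right-hand sides. Their least-norm optimal policy is globally Lipschitz in the nested $\infty$-Wasserstein distance, without constraint qualifications or second-order conditions. For finite Lipschitz integrands of this kind with finite recourse value, the multipliers of linear first-stage constraints are Lipschitz in total variation. Under stagewise independence, their sample approximations converge at a distribution-free rate $N^{-1/2}$.

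**Keywords** Stochastic programming; Lipschitz stability; Karush-Kuhn-Tucker system; nested distance; Hoffman bound

**MR(2020) Subject Classification** 90C15; 90C31

## 1. Introduction

Let $\xi=(\xi_1,\dots,\xi_T)\in\Re^d$ be a random vector with law $P$, whose blocks are observed one after another. We study the problem
$$
\begin{aligned}
\min_{x,\,y}\quad&\int F(x,y(\xi),\xi)\,\mathrm dP(\xi)\\
\text{s.t.}\quad&y_t\text{ depends only on }\xi_1,\dots,\xi_t,\quad t=1,\dots,T.
\end{aligned}\tag{1.1}
$$
Here $x\in\Re^n$, the recourse $y=(y_1,\dots,y_T)$ is square integrable with values in $\Re^k$, and $F$ is closed, proper and jointly convex. The value $+\infty$ encodes almost sure constraints. All measures have finite second moments.

A pair $z=(x,y)$ is a *policy*. It is *feasible* if its cost is finite, and *optimal* if it is feasible and has least cost. We put
$$
f(x,P):=\inf_y\int F(x,y(\xi),\xi)\,\mathrm dP(\xi),\qquad
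\mathcal S(P):=\{x:(x,y)\text{ is optimal for some }y\}.
$$
The basic instance is
$$
\min_{x\in\Re^n}\ c^Tx+\int\Phi(x+\xi)\,\mathrm dP(\xi).\tag{1.2}
$$
Up to a change of variables, this is the two-stage program with random right-hand side, invertible technology matrix and second-stage value $\Phi$.

For smooth static programs with expectation constraints, Zhang, Gao and Guo [1] constructed a local path of Karush-Kuhn-Tucker (KKT) points indexed by the probability measure. They assumed linear independence of the active gradients and the strong second-order condition, and they proposed weaker properties such as calmness for further study. Their constant and neighborhood depend on the reference measure, which is usually unknown, and their smoothness assumption excludes linear recourse. Other related results are the following.

- Solution sets of deterministic linear and convex quadratic programs are Lipschitz in the right-hand side [2–4]. Walkup and Wets [3] characterized polyhedra by a Lipschitz property of their sections. Applied to (1.1), these results give constants that may depend on the scenario tree.
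- For two-stage programs, solution sets satisfy Hölder estimates of order $1/2$ in Wasserstein distances [5, 6] and Lipschitz estimates in distances between subgradients [7, 8]. These require strong convexity or quadratic growth at the reference measure. Without growth, Lipschitz estimates are known for $\varepsilon$-optimal solutions, with constants of order $1/\varepsilon$ [9].
- For multistage programs, optimal values are Lipschitz in distances that account for the flow of information [10, 11].
- For multistage integer programs on finite trees, proximity bounds independent of the number of scenarios are proved in [12, 13]. They are the closest precedent for Section 2.
- Tian and Royset showed that sampled subdifferentials of convex Lipschitz integrands need not converge uniformly [14]. They obtained the rate $N^{-1/2}$ under a definability assumption [15].

Quantiles behave better than these estimates suggest. Whatever the distribution, moving every scenario by at most $\alpha$ moves every quantile by at most $\alpha$. This paper asks which convex stochastic programs share that property.

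For (1.2), our main result, Theorem 4.2, gives the complete answer. The domain of $\Phi$ must have polyhedral closure, and the Hessian of $\Phi$ must be a nonnegative combination of finitely many fixed rank-one matrices. These two conditions are also sufficient. We say that such functions are of *polyhedral type*. They need not be piecewise linear or quadratic.

When $F$ is of polyhedral type, the same stability holds for (1.1) with any number of stages (Theorem 2.4). When $F$ is also finite and Lipschitz, with finite recourse value, we obtain distribution-free estimates for multipliers (Theorem 3.5). For such integrands and bounded supports, calmness of a KKT system with expectation constraints passes from canonical perturbations to perturbations of the measure (Theorem 3.6). To our knowledge, the characterization and these multistage estimates are new.

Section 2 treats optimal policies and Section 3 the KKT system. The characterization is proved in Section 4, and Section 5 contains conclusions.

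The norm $\|\cdot\|$ is Euclidean, $\mathbf B$ is its closed unit ball, and $\|\eta\|_\infty$ is the essential supremum of $\|\eta\|$. We write $\mathbb D$ for the Hausdorff distance and $\operatorname{lip}g$ for the least Lipschitz constant of $g$. The constant $K$ may change from line to line.

## 2. Stability of optimal policies

We start from a definition without derivatives. Its second-order form is given in Theorem 4.2.

**Definition 2.1** *Let $\mathcal H\subset\Re^m$ be finite. Vectors $u,v$ are $\mathcal H$-conformal if $(a^Tu)(a^Tv)\ge0$ for all $a\in\mathcal H$. A closed proper convex function $\Phi$ is $\mathcal H$-convex if*
$$
\Phi(z+u)+\Phi(z+v)\le\Phi(z)+\Phi(z+u+v)\tag{2.1}
$$
*for all $z$ and all $\mathcal H$-conformal $u,v$. It is of polyhedral type if it is $\mathcal H$-convex for some finite $\mathcal H$.*

Every closed proper convex function of one variable is $\{1\}$-convex. Provided the result is proper, polyhedral type is preserved by positive combinations (take the union of the sets $\mathcal H$) and by affine substitutions (pull $\mathcal H$ back). Adding a linear function does not change $\mathcal H$.

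A linear or convex quadratic function plus the indicator of a polyhedron is therefore of polyhedral type. This covers all multistage linear and convex quadratic programs with fixed costs and matrices and with right-hand sides affine in $\xi$.

For sums of univariate convex functions of linear forms, (2.1) is familiar in integer programming [16]. Its use for exchanging parts of two solutions goes back to [17, 18], and related inequalities underlie discrete convex analysis [19]. We need an exchange that is nonanticipative.

Given $\sigma$-fields $\mathcal G_1\subset\dots\subset\mathcal G_m$ on a probability space, call a random vector $s\in\Re^m$ *adapted* if each $s_j$ is $\mathcal G_j$-measurable. The following Hoffman bound combines Fourier–Motzkin elimination with the idea of induced constraints [20].

**Lemma 2.2** *For $a_1,\dots,a_r\in\Re^m$ there is a constant $K$, depending only on these vectors, with the following property. Let $\delta\ge0$ and let $b_i\ge-\delta$ be real random variables. If the system*
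$$
a_i^Ts\le b_i\quad\text{a.s.},\qquad i=1,\dots,r,\tag{2.2}
$$
*has an adapted solution, then it has one with $\sum_j|s_j|\le K\delta$ a.s. If the $a_i$ have integer entries of modulus at most $\Delta$, where $\Delta\ge1$, one can take $K=(2\Delta)^{2^{m+1}}$.*

**Proof** We use induction on $m$, the case $m=0$ being trivial. Replace $b_i$ by its largest $\mathcal G_m$-measurable minorant, that is, by the essential supremum of all such minorants. This preserves the bound $b_i\ge-\delta$ and the set of adapted solutions.

Write $a_i=(\hat a_i,\alpha_i)$ and $s=(\hat s,s_m)$. Keep the inequalities with $\alpha_i=0$, and for each pair with $\alpha_i>0>\alpha_l$ form
$$
(|\alpha_l|\hat a_i+\alpha_i\hat a_l)^T\hat s\le|\alpha_l|b_i+\alpha_ib_l .
$$
This reduced system has an adapted solution, and its right-hand sides are bounded below by a fixed multiple of $-\delta$. By induction it has an adapted solution $\hat s$ bounded by a fixed multiple of $\delta$.

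For this $\hat s$, the values of $s_m$ that satisfy (2.2) form an almost surely nonempty closed interval with $\mathcal G_m$-measurable endpoints. Let $s_m$ be its point nearest to $0$. Then
$$
|s_m|\le\max_{\alpha_i\ne0}\frac{\delta+|\hat a_i^T\hat s|}{|\alpha_i|},
$$
where an empty maximum is $0$. This completes the induction.

For integer data the constants satisfy $K_0=0$ and $K_m(\Delta)\le1+2\Delta(1+\Delta)K_{m-1}(2\Delta^2)$. Hence $1+K_m(\Delta)\le(2\Delta)^2(1+K_{m-1}(2\Delta^2))$, which gives the stated bound. □

**Lemma 2.3** *For each finite $\mathcal H\subset\Re^m\times\Re^d$ there is a constant $K$ with the following property. For every adapted $w\in\Re^m$ and every bounded random vector $\eta\in\Re^d$, there is an adapted $s$ such that $\|s\|_\infty\le K\|\eta\|_\infty$ and the vectors $(s,\eta)$ and $(w-s,0)$ are almost surely $\mathcal H$-conformal.*

**Proof** Conformality means that, for each $(a,a')\in\mathcal H$,
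$$
a^Ts\le\max\{-a'^T\eta,\ a^Tw\},\qquad -a^Ts\le\max\{a'^T\eta,\ -a^Tw\}.
$$
The right-hand sides are at least $-\|a'\|\,\|\eta\|_\infty$, and $s=w$ is an adapted solution. Apply Lemma 2.2. □

Let $(\xi,\xi')$ have law $\pi$, with marginals $P$ and $Q$. The coupling $\pi$ is *bicausal* if, for every $t$, the vectors $(\xi'_1,\dots,\xi'_t)$ and $\xi$ are conditionally independent given $(\xi_1,\dots,\xi_t)$, and the same holds with $\xi$ and $\xi'$ interchanged. The nested distance [11] of order $\infty$ is
$$
\mathbf d_\infty(P,Q):=\inf\{\|\xi-\xi'\|_\infty:\pi\text{ bicausal}\}.
$$
For $T=1$ it is the usual $\infty$-Wasserstein distance.

The optimal policies form a closed convex subset of $L^2(P)$. When this set is nonempty, $z_P$ denotes its element of least norm.

**Theorem 2.4** *Let $F$ be $\mathcal H$-convex. There is a constant $K$, depending only on $\mathcal H$, with the following property. Suppose that (1.1) has an optimal policy for $P$ and a feasible policy for $Q$, and that $\mathbf d_\infty(P,Q)<\infty$. Then it has an optimal policy for $Q$, and*

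*(i) $\mathbb D(\mathcal S(P),\mathcal S(Q))\le K\,\mathbf d_\infty(P,Q)$;*

*(ii) $\|z_P(\xi)-z_Q(\xi')\|_\infty\le K\|\xi-\xi'\|_\infty$ under every bicausal coupling.*

**Proof** Add the coordinate vectors to $\mathcal H$. Fix a bicausal coupling with $\alpha:=\|\xi-\xi'\|_\infty<\infty$. Consider *joint policies*, in which $x$ is deterministic and $y_t$ may depend on the first $t$ blocks of both $\xi$ and $\xi'$. On their Hilbert space put
$$
J(z):=\mathbb EF(z,\xi),\qquad J'(z):=\mathbb EF(z,\xi').
$$
These functionals are convex. They are lower semicontinuous by Fatou's lemma, since $F$ has an affine minorant.

By bicausality, $\mathbb E[z\mid\xi]$ is a policy for $P$ with the same first stage as $z$. By Jensen's inequality, its cost and its norm are no larger. Thus joint policies change neither $f(\cdot,P)$ nor $\mathcal S(P)$, and $z_P(\xi)$ is the least-norm minimizer of $J$. The same applies to $Q$.

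Let $z$ minimize $J$ and let $J'(z')<\infty$. Order the coordinates by stage, and apply Lemma 2.3 with $w=z'-z$ and $\eta=\xi'-\xi$. By (2.1), we obtain a joint policy $s$ with $\|s\|_\infty\le K\alpha$ and
$$
J'(z+s)+J(z'-s)\le J(z)+J'(z').\tag{2.3}
$$
Since $J(z'-s)\ge J(z)$, it follows that $J'(z+s)\le J'(z')$. So the infimum of $J'$ equals its infimum over the weakly compact convex set $\{z+s:\|s\|_\infty\le K\alpha\}$, where it is attained. This proves existence and the inclusion $\mathcal S(P)\subset\mathcal S(Q)+K\alpha\mathbf B$. By symmetry, (i) follows.

Now take $z=z_P(\xi)$ and $z'=z_Q(\xi')$. By (2.3), $z+s$ minimizes $J'$ and $z'-s$ minimizes $J$. Conformality for the coordinate vectors gives, almost surely,
$$
\|z\|^2+\|z'\|^2-\|z+s\|^2-\|z'-s\|^2=2s^T(w-s)\ge0 .
$$
Least-norm minimizers are unique, so $z+s=z'$. This proves (ii). □

**Example 2.5** (a) No Wasserstein distance of finite order can replace $\mathbf d_\infty$. For $F=|x-\xi|$ and $\xi\in\{0,1\}$, the solution jumps when the probability of $0$ crosses $1/2$.

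(b) The doubly exponential growth allowed by Lemma 2.2 does occur; see [21] for related constructions in integer programming. Take decisions $(p_t,q_t,r_t)$, $t=0,\dots,T$, zero cost, and the constraints $p_0=\theta$, $q_T=2p_T$ and
$$
|p_t-p_{t-1}|,\ |q_t-r_{t-1}|\le\sigma_t,\qquad
|p_t-r_{t-1}|,\ |q_t-q_{t-1}|\le\tau_t,\qquad t=1,\dots,T.
$$
Here $\theta\in[0,1]$ is a deterministic component of the data. The pairs $(\sigma_t,\tau_t)$ are independent and equal $(0,M)$ or $(M,0)$, each with probability $1/2$.

If feasibility forces $q_t=\kappa p_t$, the two branches force $r_{t-1}=\kappa p_{t-1}$ and $q_{t-1}=\kappa r_{t-1}$. For large $M$ the program is feasible, and $q_0=2^{2^T}\theta$. Hence $K\ge2^{2^T}$, although all coefficients lie in $\{0,\pm1,\pm2\}$.

## 3. Stability of the KKT system

Multipliers are not continuous in $\mathbf d_\infty$. For $\min\{|x-\xi|:x\le0\}$ with deterministic $\xi$, the multiplier jumps at $\xi=0$. They are, however, stable when scenarios are reweighted or sampled.

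**Assumption 3.1** *$F$ is finite, $L$-Lipschitz and $\mathcal H$-convex, and $\inf_yF(0,y,0)>-\infty$.*

Under this assumption, $f(\cdot,P)$ is finite, convex and $L$-Lipschitz, and it differs from $\inf_yF(\cdot,y,0)$ by a bounded function. By truncation, bounded recourse functions suffice in its definition.

The assumption covers multistage linear programs with fixed costs and matrices, complete recourse and finite recourse value. To see this, project $y_1,\dots,y_T$ in turn onto their feasible sets. By Hoffman's bound [2], this moves the policy, scenario by scenario, by at most a constant times its total constraint violation. A sufficiently large penalty on the violations therefore gives a finite $F$ with the same $f$, for every $P$.

**Lemma 3.2** *For each finite $\mathcal H\subset\Re^m\times\Re^k$ there is a finite $\mathcal H'\subset\Re^m$ such that $\inf_y\Phi(\cdot,y)$ is $\mathcal H'$-convex whenever it is finite everywhere and $\Phi$ is $\mathcal H$-convex. Under Assumption 3.1, the functions $f(\cdot,P)$ are $\mathcal H_0$-convex for one finite set $\mathcal H_0$ that depends only on $\mathcal H$.*

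**Proof** We construct $\mathcal H'$ so that, for all $\mathcal H'$-conformal $u,v$ and all $w\in\Re^k$, some $s$ makes $(u,s)$ and $(v,w-s)$ $\mathcal H$-conformal.

Let $k=1$. After rescaling, the elements of $\mathcal H$ have the form $(a,0)$ or $(a,1)$. Let $\mathcal H'$ consist of the vectors $a$ of the first kind and the differences of those of the second kind. Each $(a,1)$ requires $s$ to lie between $-a^Tu$ and $w+a^Tv$. If the intervals for $a$ and $a'$ were disjoint, then $((a-a')^Tu)((a-a')^Tv)<0$, which is excluded. So all the intervals have a common point, and we take the one nearest to $0$.

For general $k$, eliminate the coordinates from last to first, and then choose $s_1,\dots,s_k$ in turn. Now
$$
\Phi(z+u,y+s)+\Phi(z+v,y+w-s)\le\Phi(z,y)+\Phi(z+u+v,y+w).
$$
Taking the infimum over $y$ and $w$ proves the first assertion.

Each $s_j$ is a Borel function of $(u,v,w_1,\dots,w_j)$ of linear growth. Hence $s$ is nonanticipative and square integrable when $w$ is. Apply the last inequality to $F(\cdot,\cdot,\xi)$, integrate and take infima to obtain the second assertion. □

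We shall use the following fact. If proper convex functions $g,\tilde g$ have the same domain and $\tilde g-g$ is $\beta$-Lipschitz on it, then
$$
\partial\tilde g(z)\subset\partial\big(g+\beta\|\cdot-z\|\big)(z)=\partial g(z)+\beta\mathbf B.\tag{3.1}
$$
The next lemma shows that this kind of closeness survives minimization.

**Lemma 3.3** *Let $\Phi(z,y)$ be $\mathcal H$-convex and let $e(z,y)$ be Lipschitz. Suppose that $g:=\inf_y\Phi$ and $\tilde g:=\inf_y(\Phi+e)$ never equal $-\infty$. Then $\operatorname{lip}(\tilde g-g)\le K\operatorname{lip}e$ on their common domain, where $K$ depends only on $\mathcal H$.*

**Proof** Let $(z,y),(z',y')\in\operatorname{dom}\Phi$. The deterministic case of Lemma 2.3 gives $s$ with $\|s\|\le K\|z'-z\|$ and
$$
\Phi(z',y+s)+\Phi(z,y'-s)\le\Phi(z,y)+\Phi(z',y').
$$
Therefore
$$
\tilde g(z')+g(z)\le(\Phi+e)(z,y)+\Phi(z',y')+(1+K)(\operatorname{lip}e)\|z'-z\| .
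$$
Take the infimum over $y$ and $y'$, and then interchange $z$ and $z'$. □

**Lemma 3.4** *Let $V(z,\xi)$ be $L$-Lipschitz and $\mathcal H$-convex in $z\in\Re^m$, and $P$-integrable in $\xi$. Let $\hat P$ be the empirical measure of $N$ independent draws from $P$. For $0<\varepsilon<1$, with probability at least $1-\varepsilon$,*
$$
\operatorname{lip}\int V(\cdot,\xi)\,\mathrm d(\hat P-P)(\xi)\le KL\sqrt{\log(2/\varepsilon)/N},\tag{3.2}
$$
*where $K$ depends only on $\mathcal H$ and $m$.*

**Proof** Suppose first that $V$ is smooth in $z$. The hyperplanes $a^\perp$, $a\in\mathcal H\setminus\{0\}$, divide $\Re^m$ into finitely many closed cones with nonempty interior. Choose $\gamma\in(0,1]$ so that each such cone $C$ contains a ball of radius $\gamma$ about a unit vector $e_C$.

Let $z'-z\in C$ and put $h(\xi):=\nabla_zV(z',\xi)-\nabla_zV(z,\xi)$. By (2.1), $h^Tv\ge0$ for all $v\in C$, so $\gamma\|h\|\le h^Te_C$. For every probability measure $\nu$ this gives
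$$
\gamma\int\|h\|\,\mathrm d\nu\le\|\mu(z')-\mu(z)\|,\qquad\text{where }\ \mu(z):=\int\nabla_zV(z,\xi)\,\mathrm d\nu(\xi)\in L\mathbf B .
$$
For $0<\tau\le1$, the class $\{\nabla_zV(z,\cdot):z\in\Re^m\}$ is thus covered by $(3/(\gamma\tau))^m$ balls of radius $\tau L$ in $L^1(\nu)$. Since $\|h\|\le2L$, it is covered by as many balls of radius $L\sqrt{2\tau}$ in $L^2(\nu)$.

The maximal inequality [22, Theorem 2.14.1] bounds the expected supremum of $|\int\psi\,\mathrm d(\hat P-P)|$ over a class bounded by $L$ by a universal multiple of $LN^{-1/2}$ times the uniform entropy integral of the class. By the covering bound, that integral is bounded in terms of $m$ and $\gamma$ for each partial derivative. So the left side of (3.2) has expectation at most $KL/\sqrt N$.

For general $V$, mollify in $z$. This preserves the hypotheses, and $\operatorname{lip}$ is lower semicontinuous under pointwise convergence. Fatou's lemma gives the same bound on the expectation. Finally, changing one draw changes the left side of (3.2) by at most $2L/N$, so McDiarmid's inequality yields (3.2). □

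Consider the first-stage problem
$$
\min_x\ f(x,P)\quad\text{s.t.}\quad Ax\le b,\tag{3.3}
$$
and suppose that its value is finite, a property that does not depend on $P$. Let $\Lambda(P)$ be its set of dual solutions. This is the set of KKT multipliers at any optimal $x$. Put
$$
\mathbf d_f(P,Q):=\operatorname{lip}\big(f(\cdot,P)-f(\cdot,Q)\big).
$$
By (3.1), this number bounds $\mathbb D(\partial f(x,P),\partial f(x,Q))$ for all $x$.

**Theorem 3.5** *Let Assumption 3.1 hold and let (3.3) have finite value. There is a constant $K$, depending only on $\mathcal H$, $A$ and the dimensions of the stages, such that:*

*(i) $\mathbb D(\Lambda(P),\Lambda(Q))\le K\,\mathbf d_f(P,Q)$ for all $P,Q$;*

*(ii) $\mathbf d_f(P,Q)\le KL\,\|P-Q\|_{\rm TV}$ for all $P,Q$;*

*(iii) if $P=P_1\otimes\dots\otimes P_T$ and $\hat P=\hat P_1\otimes\dots\otimes\hat P_T$, where $\hat P_t$ is the empirical measure of $N$ independent draws from $P_t$, then for $0<\varepsilon<1$, with probability at least $1-\varepsilon$,*
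$$
\mathbf d_f(P,\hat P)\le KL\sqrt{\log(2/\varepsilon)/N}.
$$

**Proof** (i) The set $-\Lambda(P)$ is the subdifferential of the optimal value of (3.3) as a function of $b$. By Hoffman's bound, this function is finite on its domain. Let $\Phi(b,x)$ be $f(x,P)$ plus the indicator of $\{Ax\le b\}$. By Lemma 3.2, it is of polyhedral type for a set of vectors independent of $P$. Apply Lemma 3.3 with $e=f(\cdot,Q)-f(\cdot,P)$, and then (3.1).

(ii) Take $x,x'$ and bounded nonanticipative Borel functions $y,y'$. Apply Lemma 2.3 under the measure $(P+Q)/2$, with $w=y'-y$ and with the increment $\eta=(x'-x,0)$ in the variables $(x,\xi)$. We obtain a nonanticipative $s$ with $\|s\|_\infty\le K\|x'-x\|$ such that, almost surely and for all $\zeta\in\Re^d$,
$$
F(x,y'-s,\zeta)-F(x',y',\zeta)\le-R(\zeta),\qquad R(\zeta):=F(x',y+s,\zeta)-F(x,y,\zeta).\tag{3.4}
$$
Here $|R|\le(1+K)L\|x'-x\|$. Consequently
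$$
f(x',P)+f(x,Q)\le\int F(x,y,\xi)\,\mathrm dP+\int F(x',y',\xi)\,\mathrm dQ+\int R(\xi)\,\mathrm d(P-Q).
$$
Bound the last integral by total variation, take the infimum over $y$ and $y'$, and interchange $x$ and $x'$.

(iii) Let $h_t=(x,\xi_1,y_1,\dots,\xi_t,y_t)$. Dynamic programming gives $f(\cdot,P)=U_0$, where $U_T=F$ and
$$
V_t(h_{t-1},\xi_t)=\inf_{y_t}U_t(h_t),\qquad U_{t-1}=\int V_t(\cdot,\xi_t)\,\mathrm dP_t(\xi_t).
$$
These functions are finite and $L$-Lipschitz. By Lemma 3.2, they are of polyhedral type for sets of vectors independent of $P$. Define $\hat U_t$ and $\hat V_t$ from $\hat P$ in the same way. Then
$$
\hat U_{t-1}-U_{t-1}=\int(\hat V_t-V_t)\,\mathrm d\hat P_t+\int V_t\,\mathrm d(\hat P_t-P_t).
$$
By Lemma 3.3, the first term has Lipschitz constant at most $K\operatorname{lip}(\hat U_t-U_t)$. Lemma 3.4 applies to the second, because $V_t$ does not depend on the samples. Backward induction from $\hat U_T=U_T$ and a union bound finish the proof. □

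Suppose in addition that $f(\cdot,P)$ exceeds its minimum on the feasible set of (3.3) by at least $\gamma$ times the squared distance to the solution set. As in [7], every sampled solution then lies within $\mathbf d_f(P,\hat P)/\gamma$ of that set. Thus (iii) gives the rate $N^{-1/2}$ for first-stage solutions, with no growth condition at later stages.

We now allow expectation constraints, as in [1]. Some regularity condition is then unavoidable. To see this, maximize $x$ subject to $\mathbb E\max\{x-\xi,0\}\le\theta$, where $\xi=0$ with probability $\varepsilon$ and $\xi=2$ otherwise. Changing the datum $\theta$ from $\varepsilon$ to $2\varepsilon$ moves the solution from $1$ to $2$.

Let $F_0,\dots,F_p$ satisfy Assumption 3.1, each with its own recourse variables or with none. Let $f_0,\dots,f_p$ be the corresponding first-stage functions, and consider
$$
\min_x\ f_0(x,P)\quad\text{s.t.}\quad f_i(x,P)\le0,\quad i=1,\dots,p.
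$$
Let $\mathcal K(P,u,v)$ be the set of solutions $(x,\lambda)$ of the canonically perturbed KKT system
$$
v\in\partial_x\Big(f_0+\sum_{i=1}^p\lambda_if_i\Big)(x,P),\qquad 0\le\lambda_i\perp f_i(x,P)-u_i\le0,\quad i=1,\dots,p.
$$
Let $\rho(P,Q)$ be the infimum of all $\alpha>0$ such that $\pi(\|\xi-\xi'\|>\alpha)\le\alpha$ for some bicausal $\pi$. For $T=1$ this is the Prokhorov metric.

**Theorem 3.6** *Let $F_0,\dots,F_p$ be as above and let $\Xi\subset\Re^d$ be bounded. There is a constant $K$ with the following property. For all $P,Q$ supported in $\Xi$, all $\alpha>\rho(P,Q)$ and all $(x,\lambda)\in\mathcal K(Q,0,0)$, there are $x',u,v$ with*
$$
(x',\lambda)\in\mathcal K(P,u,v),\qquad\|x'-x\|+\|u\|+\|v\|\le K(1+\|\lambda\|)\alpha.\tag{3.5}
$$
*Hence, if $\mathcal K(P,\cdot,\cdot)$ is calm at $(0,0)$ for $(\bar x,\bar\lambda)$, then $Q\mapsto\mathcal K(Q,0,0)$ is calm at $P$ for $(\bar x,\bar\lambda)$ with respect to $\rho$. The same holds for isolated calmness.*

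**Proof** The integrand $F=F_0+\sum_i\lambda_iF_i$ satisfies Assumption 3.1, with $\mathcal H$ independent of $\lambda$ and $L\le K(1+\|\lambda\|)$. Take a bicausal $\pi$ with $\pi(\|\xi-\xi'\|>\alpha)\le\alpha$. For a bounded random vector $\zeta$, let $\ell(\cdot,\zeta)$ be the infimum of $\mathbb EF(\cdot,y,\zeta)$ over joint recourse functions. As in the proof of Theorem 2.4, $\ell(\cdot,\xi)$ and $\ell(\cdot,\xi')$ are the Lagrangians for $P$ and $Q$.

Let $\xi''=\xi'$ where $\|\xi-\xi'\|\le\alpha$, and $\xi''=\xi$ elsewhere. Use (3.4) on the joint space. The difference $R(\xi')-R(\xi'')$ vanishes outside an event of probability at most $\alpha$. The argument for Theorem 3.5(ii) therefore gives
$$
\operatorname{lip}\big(\ell(\cdot,\xi')-\ell(\cdot,\xi'')\big)\le KL\alpha .
$$
Since $0\in\partial\ell(x,\xi')$, (3.1) provides $v\in\partial\ell(x,\xi'')$ with $\|v\|\le KL\alpha$.

Next, $\|\xi-\xi''\|_\infty\le\alpha$. Fix $\tilde x$ and $\varepsilon>0$, and apply Lemma 2.3 to nearly optimal recourse functions for $(x,\xi'')$ and $(\tilde x,\xi)$. This gives $s_0\in K\alpha\mathbf B$ with
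$$
\ell(x+s_0,\xi)+\ell(\tilde x-s_0,\xi'')\le\ell(x,\xi'')+\ell(\tilde x,\xi)+\varepsilon .
$$
The subgradient inequality for $v$ then yields
$$
\ell(x+s_0,\xi)-v^T(x+s_0)\le\ell(\tilde x,\xi)-v^T\tilde x+\varepsilon .
$$
Thus a minimizer $x'$ of $\ell(\cdot,\xi)-v^T(\cdot)$ over $x+K\alpha\mathbf B$ is a global minimizer, and $v\in\partial\ell(x',\xi)$.

Set $u_i=f_i(x',P)-f_i(x,Q)$. Then $(x',\lambda)\in\mathcal K(P,u,v)$, and
$$
|u_i|\le K\big(\|x'-x\|+\mathbb E\|\xi-\xi'\|\big)\le K\alpha,
$$
because $\Xi$ is bounded. This proves (3.5). For the last two assertions, apply the assumed calmness estimate to $(x',\lambda)$ and let $\alpha\downarrow\rho(P,Q)$. □

## 4. The characterization of Lipschitz stability

We now show that polyhedral type is forced by stability of (1.2). For a positive definite matrix $B$ and a subspace $E$, let $\Pi_E^Bu$ be the minimizer of $(x-u)^TB(x-u)$ over $x\in E$. Put
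$$
\mathcal C(\mathcal H):=\Big\{\sum_{a\in\mathcal H}w_a\,aa^T:w_a\ge0\Big\}.
$$
The projections $\Pi^B_E$ are known to stay bounded as $B$ ranges over the positive definite elements of such a cone; see [23] for diagonal weights, and [24]. The key step is a converse.

**Lemma 4.1** *Let $\mathcal M_+$ be a cone of positive definite forms on a Euclidean space. Let $\mathcal E$ be a family of subspaces such that, for each $E\in\mathcal E$,*

*(a) $\sup_{B\in\mathcal M_+}\|\Pi_E^B\|<\infty$;*

*(b) if a form $G$ on $E$ is a limit of restrictions $B|_E$ with $B\in\mathcal M_+$, then $\ker G\in\mathcal E$.*

*Then each $E\in\mathcal E$ contains a finite set $\mathcal H$ such that $B|_E\in\mathcal C(\mathcal H)$ for all $B\in\mathcal M_+$.*

**Proof** We use induction on $\dim E$, the case $E=\{0\}$ being trivial. The restrictions $B|_E$ of trace one have compact closure. So it suffices to find, for each $G$ in this closure, a finite set that serves for all $B|_E$ near $G$.

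Let $E_2=\ker G$, a proper subspace of $E$, and let $E_1$ be its orthogonal complement in $E$. Write $B|_E$ in blocks $B_{ij}$ accordingly. By (b) and induction, there is a fixed finite set of unit vectors $a\in E_2$ such that
$$
B_{22}=\sum_aw_a\,aa^T,\qquad w_a\ge0,\qquad\sum_aw_a=\operatorname{tr}B_{22}.
$$
The map $X=B_{22}^{-1}B_{21}$ is the restriction of $\Pi_{E_2}^B$ to $E_1$. By (a), all the vectors $X^Ta$ lie in one cube in $E_1$, independent of $B$. Write $X^Ta=\sum_j\theta_{aj}p_j$ as a convex combination of its vertices $p_j$, and put
$$
R:=\sum_{a,j}w_a\theta_{aj}\,(p_j+a)(p_j+a)^T .
$$
Then
$$
R_{22}=B_{22},\qquad R_{21}=B_{22}X=B_{21},\qquad\|R_{11}\|\le\max_j\|p_j\|^2\operatorname{tr}B_{22}.
$$
So only the first diagonal block of $B|_E-R$ is nonzero. As $B|_E\to G$, this block tends to the positive definite form $G_{11}$.

A small cube about $G_{11}$ in the space of symmetric forms on $E_1$ has positive definite vertices, and each vertex is a finite sum of forms $qq^T$. These vectors $q$, together with the vectors $p_j+a$, form the required set. □

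Let $\Phi$ be closed, proper and convex, and let $D$ be the relative interior of its domain. For a smooth function $\varphi\ge0$ with compact support in $D$, put
$$
\Phi_\varphi(x):=\int\Phi(x+\xi)\varphi(\xi)\,\mathrm d\xi,\qquad H_\varphi:=\nabla^2\Phi_\varphi(0),
$$
where integrals and derivatives are taken along the affine hull of $D$. We say that *the Hessian of $\Phi$ lies in $\mathcal C(\mathcal H)$* if every $H_\varphi$ does. When $\Phi$ is $C^2$ on $D$, this has its usual pointwise meaning.

Denote the solution set of (1.2) by $\mathcal S(c,P)$. Problem (1.2) with the additional constraint $Ax=b$ is called the *constrained problem*.

**Theorem 4.2** *For a closed proper convex function $\Phi$ on $\Re^n$, the following are equivalent.*

*(i) There is a constant $K$ such that*
$$
\mathcal S(c,P)\subset\mathcal S(c,Q)+K\,\mathbf d_\infty(P,Q)\,\mathbf B
$$
*for all $c$ and all finitely supported $P,Q$ for which (1.2) is feasible.*

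*(ii) The set $\operatorname{cl}D$ is polyhedral, and the Hessian of $\Phi$ lies in $\mathcal C(\mathcal H)$ for some finite $\mathcal H$.*

*(iii) $\Phi$ is of polyhedral type.*

*If $\Phi$ is finite, they are also equivalent to each of the following.*

*(iv) For every $A$ of full row rank, the solution set of the constrained problem is Lipschitz in $b$ on solvable instances, uniformly in $c$ and in finitely supported $P$.*

*(v) For every $A$ of full row rank, the multiplier set of the constrained problem is Lipschitz in $c$ on solvable instances, uniformly in $b$ and in finitely supported $P$.*

**Proof** Assume (iii). Theorem 2.4 gives (i). It also gives (iv), if $b$ is treated as a deterministic component of the data. For finite $\Phi$, Lemma 3.3 with $e=(c'-c)^Tx$ and (3.1) give (v), as in the proof of Theorem 3.5(i).

For the other implications, translate so that $0\in D$ and restrict $x$ and $\xi$ to the span of $D$. The indicator of a subspace is of polyhedral type, so we may assume that $D$ is open.

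*Step 1: (ii) implies (iii).* Add the facet normals of $\operatorname{cl}D$ to $\mathcal H$. Let $u,v$ be conformal and let $z,z+u+v\in D$. For $a\in\mathcal H$ and $s,t\in[0,1]$, the number $a^T(z+su+tv)$ lies between $a^Tz$ and $a^T(z+u+v)$. So the whole parallelogram lies in $D$.

For a mollification $\Psi$ of $\Phi$ with sufficiently small kernel,
$$
\Psi(z+u+v)-\Psi(z+u)-\Psi(z+v)+\Psi(z)=\int_0^1\!\!\int_0^1u^T\nabla^2\Psi(z+su+tv)\,v\,\mathrm ds\,\mathrm dt\ge0 .
$$
In the limit we obtain (2.1). If $z$ and $z+u+v$ merely belong to $\operatorname{dom}\Phi$, contract the parallelogram towards a point of $D$. The values of a closed convex function converge along such segments [25, Theorem 7.5], so (2.1) holds again. In all remaining cases its right side is $+\infty$.

*Step 2: (i) implies that $\operatorname{cl}D$ is polyhedral.* Let $p_1,p_2$ be boundary points of $D$ with unique outer unit normals $n_1\ne\pm n_2$. Let $\xi_i^\varepsilon$ be the proximal point of $p_i+n_i$ for the function $\varepsilon\Phi$. As $\varepsilon\downarrow0$, it tends to the projection of $p_i+n_i$ onto $\operatorname{cl}D$, which is $p_i$ [26, Théorème 2.2]. Thus
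$$
v_i^\varepsilon:=p_i+n_i-\xi_i^\varepsilon\in\varepsilon\,\partial\Phi(\xi_i^\varepsilon),\qquad v_i^\varepsilon\to n_i .
$$
The point $x=0$ minimizes
$$
\varepsilon\Phi(x+\xi_1^\varepsilon)+\varepsilon\Phi(x+\xi_2^\varepsilon)-(v_1^\varepsilon+v_2^\varepsilon)^Tx,
$$
which is a positive multiple of an instance of (1.2).

Choose $w$ with $n_1^Tw=-1/4$ and $n_2^Tw=-5/4$. The tangent cones at $p_1$ and $p_2$ are half-spaces, so for some $\delta>0$ both $p_1+\delta w$ and $p_2+\delta(w+n_2)$ lie in $D$. Move the second scenario by $\delta n_2$. For small $\varepsilon$, the point $\delta w$ is feasible for the new problem. By (i), that problem has a solution $\delta x^\varepsilon$ with $\|x^\varepsilon\|\le K$.

Let $x$ be a cluster point of $x^\varepsilon$. Feasibility gives $p_2+\delta(x+n_2)\in\operatorname{cl}D$, so $n_2^Tx\le-1$. The function $\Phi$ is bounded below on bounded sets and locally bounded on $D$. Comparing $\delta x^\varepsilon$ with $\delta w$ therefore gives $(n_1+n_2)^Tx\ge-3/2$. Hence
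$$
K\|n_1-n_2\|\ge(n_1-n_2)^Tx\ge1/2 .
$$
There are thus only finitely many such normals. A closed convex set with nonempty interior is the intersection of its tangent half-spaces [25, Theorem 18.8], so $\operatorname{cl}D$ is polyhedral.

*Step 3: (i) implies the condition on the Hessian.* The matrices $H_\varphi$ form a convex cone $\mathcal M$ of positive semidefinite matrices. Let $Z$ be their common kernel. For $u\in Z$, the distributional derivative of $\Phi$ along $u$ is constant on $D$. After subtracting a linear function, we may assume that $\Phi$ is constant along $Z$ in $D$.

Regard the elements of $\mathcal M$ as forms on $Z^\perp$. The positive definite ones form a cone $\mathcal M_+$, which is dense in $\mathcal M$. Since $\mathcal C(\mathcal H)$ is closed, it suffices to apply Lemma 4.1 to a family $\mathcal E$ that contains $Z^\perp$.

Let $B=H_\varphi\in\mathcal M_+$ and $C=H_\psi\in\mathcal M$, scaled by a common factor so that $\int(\varphi+\psi)=1$. Put $c=-\nabla(\Phi_\varphi+\Phi_\psi)(0)$. Approximate $\varphi\,\mathrm d\xi$ and $\psi\,\mathrm d\xi$ weakly by finitely supported measures with the same masses, carried by the same compact sets. Let $P_j$ be their sum. For a small vector $u$, obtain $Q_j$ by translating the second part by $u$. Then $\mathbf d_\infty(P_j,Q_j)\le\|u\|$.

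The objectives converge uniformly near $0$. Since $B+C$ is positive definite on $Z^\perp$, there are solutions $x_j\in\mathcal S(c,P_j)$ with $x_j\to0$. By (i), there are solutions for $Q_j$ within $K\|u\|$ of them. Any cluster point $x$ of the latter satisfies
$$
\|x\|\le K\|u\|,\qquad\nabla\Phi_\varphi(x)+\nabla\Phi_\psi(x+u)+c=0 .
$$
Letting $u\to0$ along rays shows that $\|(B+C)^{-1}C\|\le K$ on $Z^\perp$. Hence
$$
\|(B+C)^{-1}B\|\le K+1.\tag{4.1}
$$

Let $\mathcal E$ consist of the subspaces $E\subset Z^\perp$ such that
$$
\Big\|\operatorname*{argmin}_{x\in E}\big\{(x-u)^TB(x-u)+x^TCx\big\}\Big\|\le(K+1)\|u\|\tag{4.2}
$$
for all $B\in\mathcal M_+$, $C\in\mathcal M$ and $u\in Z^\perp$. By (4.1), $Z^\perp\in\mathcal E$. The choice $C=0$ gives condition (a) of Lemma 4.1.

For condition (b), let $E\in\mathcal E$ and $B_j|_E\to G$ with $B_j\in\mathcal M_+$. Replace $C$ by $C+\tau B_j$ in (4.2), let $j\to\infty$, and then let $\tau\to\infty$. The minimizer converges to the minimizer over $\ker G$, so $\ker G\in\mathcal E$. Lemma 4.1 now applies. Together with Step 2, this proves that (i) implies (ii).

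*Step 4: for finite $\Phi$, each of (iv) and (v) implies (ii).* Keep the notation of Step 3. We show that condition (a) holds for every subspace $E\subset Z^\perp$, so that $\mathcal E$ can be the family of all subspaces. The case $E=Z^\perp$ is trivial. Otherwise choose $A$ of full row rank with $\ker A=E+Z$. For $c\in Z^\perp$, the constrained problem reduces to a problem on $Z^\perp$.

Let $B=H_\varphi\in\mathcal M_+$ with $\int\varphi=1$, and take the measure $\varphi\,\mathrm d\xi$. For small $u,e\in Z^\perp$, let $b=Au$ and $c=-\nabla\Phi_\varphi(0)+e$. By the implicit function theorem and convexity, the reduced problem has a unique KKT pair $(x(u,e),\lambda(u,e))$, and
$$
x(u,0)=(I-\Pi_E^B)u+o(\|u\|),\qquad A^T\lambda(0,e)=-(I-\Pi_E^B)^Te+o(\|e\|).
$$
For finitely supported approximations of the measure, the reduced solution sets are eventually nonempty and converge to $x(u,e)$. Their subgradients converge as well [25, Theorem 24.5], and hence so do their multipliers. The estimates in (iv) and (v) therefore pass to the limit. Either one gives $\|I-\Pi_E^B\|\le K\|A\|$, with $K$ independent of $B$. Lemma 4.1 completes the proof. □

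By Theorem 2.4, condition (i) extends automatically to all measures for which (1.2) is feasible and $\mathbf d_\infty(P,Q)<\infty$.

**Corollary 4.3** *(a) Property (i) holds for every strongly convex function with Lipschitz gradient, for $\|x\|^q$ with $1<q<\infty$, and for $\log\sum_ie^{x_i}$.*

*(b) A closed proper sublinear function, or the indicator of a nonempty closed convex set, has property (i) if and only if it is polyhedral.*

*(c) For $n\ge2$, property (i) fails for $\sqrt{1+\|x\|^2}$.*

**Proof** (a) A compact set of positive definite matrices lies in some $\mathcal C(\mathcal H)$, by the last paragraph of the proof of Lemma 4.1. This fact goes back to [27]. It covers the first two cases, whose Hessians have bounded condition number. The last Hessian is a nonnegative combination of the matrices $(e_i-e_j)(e_i-e_j)^T$, where the $e_i$ are the coordinate vectors.

(b) A polyhedral function satisfies (ii), since its Hessian is carried by finitely many hyperplanes and is a nonnegative multiple of $aa^T$ on a hyperplane with normal $a$. For indicators, the converse is part of (ii). If $\Phi$ is sublinear and $\mathcal H$-convex, then (2.1) at $z=0$ makes $\Phi$ additive on each of the finitely many polyhedral cones cut out by $\mathcal H$. Its epigraph is therefore finitely generated.

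(c) Otherwise the Euclidean norm, which equals $\lim_{t\to\infty}\Phi(tx)/t$, would satisfy (2.1). This contradicts (b). □

In particular, a second-order cone or semidefinite recourse function in (1.2) has this stability only when it is piecewise linear. Part (c) shows that a Hessian which is positive definite everywhere does not suffice.

## 5. Conclusions

For the model (1.2), Lipschitz stability with a constant independent of the distribution and of the linear cost holds exactly for functions of polyhedral type. The same condition on the integrand gives a global Lipschitz path of optimal policies in multistage programs. Under Assumption 3.1, it also gives distribution-free estimates for multipliers and, for bounded supports, transfers calmness of the KKT system to perturbations of the measure.

The results require joint convexity in decisions and data, so they do not cover perturbations of general random costs or matrices. The constants can grow doubly exponentially with the horizon. It remains open which sets $\mathcal H$ give polynomial growth, and what replaces Theorem 4.2 when the data do not enter additively.

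## References

[1] Liwei ZHANG, Shengzhe GAO, Shaoyan GUO. *Solution path of the perturbed Karush-Kuhn-Tucker system for stochastic nonlinear programming with inequality constraints*. J. Math. Res. Appl., 2019, **39**(3): 321–330.

[2] A. J. HOFFMAN. *On approximate solutions of systems of linear inequalities*. J. Res. Nat. Bur. Standards, 1952, **49**: 263–265.

[3] D. W. WALKUP, R. J.-B. WETS. *A Lipschitzian characterization of convex polyhedra*. Proc. Amer. Math. Soc., 1969, **23**: 167–173.

[4] D. KLATTE, G. THIERE. *Error bounds for solutions of linear equations and inequalities*. Z. Oper. Res., 1995, **41**: 191–214.

[5] W. RÖMISCH, R. SCHULTZ. *Stability of solutions for stochastic programs with complete recourse*. Math. Oper. Res., 1993, **18**: 590–609.

[6] M. CLAUS, K. SPÜRKEL. *Strong convexity for risk-averse two-stage models with fixed complete linear recourse*. arXiv:1812.08109, 2018.

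[7] A. SHAPIRO. *Quantitative stability in stochastic programming*. Math. Programming, 1994, **67**: 99–108.

[8] W. RÖMISCH, R. SCHULTZ. *Lipschitz stability for stochastic programs with complete recourse*. SIAM J. Optim., 1996, **6**: 531–547.

[9] W. RÖMISCH, R. J.-B. WETS. *Stability of ε-approximate solutions to convex stochastic programs*. SIAM J. Optim., 2007, **18**: 961–979.

[10] H. HEITSCH, W. RÖMISCH, C. STRUGAREK. *Stability of multistage stochastic programs*. SIAM J. Optim., 2006, **17**: 511–525.

[11] G. CH. PFLUG, A. PICHLER. *A distance for multistage stochastic optimization models*. SIAM J. Optim., 2012, **22**: 1–23.

[12] J. CSLOVJECSEK, F. EISENBRAND, M. PILIPCZUK, et al. *Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity*. Proceedings of ESA, 2021.

[13] K.-M. KLEIN, J. REUTER. *Collapsing the tower: on the complexity of multistage stochastic IPs*. Proceedings of SODA, 2022.

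[14] Lai TIAN, J. O. ROYSET. *Failure of uniform laws of large numbers for subdifferentials and beyond*. arXiv:2511.16568, 2025.

[15] Lai TIAN, J. O. ROYSET. *Lipschitzian SLLNs for random functions*. arXiv:2607.20411, 2026.

[16] K. MUROTA, H. SAITO, R. WEISMANTEL. *Optimality criterion for a class of nonlinear integer programs*. Oper. Res. Lett., 2004, **32**: 468–472.

[17] W. COOK, A. M. H. GERARDS, A. SCHRIJVER, et al. *Sensitivity theorems in integer linear programming*. Math. Programming, 1986, **34**: 251–264.

[18] D. S. HOCHBAUM, J. G. SHANTHIKUMAR. *Convex separable optimization is not much harder than linear optimization*. J. ACM, 1990, **37**: 843–862.

[19] K. MUROTA. *Discrete Convex Analysis*. SIAM, Philadelphia, 2003.

[20] R. J.-B. WETS. *Stochastic programs with fixed recourse: the equivalent deterministic program*. SIAM Rev., 1974, **16**: 309–339.

[21] C. HUNKENSCHRÖDER, K.-M. KLEIN, M. KOUTECKÝ, et al. *Tight lower bounds for block-structured integer programs*. Proceedings of IPCO, 2024.

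[22] A. W. VAN DER VAART, J. A. WELLNER. *Weak Convergence and Empirical Processes*. Springer, New York, 1996.

[23] G. W. STEWART. *On scaled projections and pseudoinverses*. Linear Algebra Appl., 1989, **112**: 189–193.

[24] A. FORSGREN, G. SPORRE. *On weighted linear least-squares problems related to interior methods for convex quadratic programming*. SIAM J. Matrix Anal. Appl., 2001, **23**: 42–56.

[25] R. T. ROCKAFELLAR. *Convex Analysis*. Princeton University Press, Princeton, 1970.

[26] H. BRÉZIS. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, Amsterdam, 1973.

[27] T. S. MOTZKIN, W. WASOW. *On the approximation of linear elliptic differential equations by difference equations with positive coefficients*. J. Math. Physics, 1953, **31**: 253–259.
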